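\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\One}[1]{{\mathbbm{1}}\left\{{#1}\right\}}

\title{The price of exactness in Monte Carlo testing\\ with reversible Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MCMC significance tests keep their level however slowly the chain mixes. The classical ones rely on exchangeability and are exact once ties are broken at random. Barber and Ramdas recently showed that a conservative test can do without joint exchangeability. We ask how much computation such freedom can save. We work on a finite state space, with tests that call a Markov kernel a bounded number of times and must hold their level for every reversible kernel.

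Given any chain, any simple alternative, and any such test making $N$ possibly adaptive calls, we show that an importance-weighted serial Besag--Clifford test, exact at the same level, matches its power to within $\epsilon$ using $O(N(1+\Delta)/\epsilon^3)$ calls. Here $\Delta$ is at most the Kullback--Leibler divergence of the alternative from the null. The weights depend on the problem and are obtained nonconstructively. The factor $\Delta$ cannot be improved, by any exact test, for $\Delta$ up to order $N/\log N$. In particular, if the log likelihood ratio has bounded increments and calls are made only at states already seen, the largest possible saving from giving up exactness is quadratic, up to a logarithm. This saving requires adaptivity. Against tests whose pattern of calls is fixed in advance, the ordinary serial test with the likelihood ratio statistic needs only $O(N/(\alpha\epsilon^3))$ calls at level $\alpha$.
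\end{abstract}

\section{Introduction}

We observe $X\in\cX$ and want to test the hypothesis $X\sim Q_0$. We cannot sample from $Q_0$, but we can simulate a Markov kernel $\pi$ that is reversible with respect to it. Nothing is known about how fast the chain mixes.

\citet{besag1989} showed that this is enough for a valid test. They arrange the simulation so that $X$ is exchangeable with its copies under the null, and then rank a statistic $T(X)$ among the copies. Exchangeability is not the only route. \citet{barber2026} draw $X_1,\dots,X_m$ independently from $\pi^s(\cdot\mid X)$ and prove that, for even $s$,
\begin{equation}\label{eqn:naive}
p_m=\frac{1+\sum_{i=1}^m\One{T(X_i)\geq T(X)}}{m+1}
\quad\textnormal{satisfies}\quad \P\{p_m\leq\alpha\}\leq2\alpha
\end{equation}
under the null. \citet{chikina2017,chikina2020} give other conservative tests, based on one or two trajectories started at $X$.

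These results concern Type-I error. They show that the class of valid tests is larger than the class built from exchangeability, but not whether the larger class contains anything more powerful. This paper compares the two classes by the number of simulation steps needed to reach a given power.

\subsection{Tests that call a kernel}\label{sec:model}

Throughout, $\cX$ is finite and $\alpha\in(0,1)$. The constants in our bounds do not depend on $|\cX|$. A \emph{reversible pair} $(Q,\pi')$ is a distribution and a Markov kernel on $\cX$ such that $Q(x)\pi'(y\mid x)=Q(y)\pi'(x\mid y)$ for all $x,y$.

A \emph{test with $N$ calls} receives the data $X$ and an independent random seed. For $k=1,\dots,N$, it chooses a state $Z_k$ using everything seen so far, and calls the kernel to get $X_k\sim\pi'(\cdot\mid Z_k)$. It then decides whether to reject. We take $N\geq1$, and a test that stops early is padded with calls at $X$ whose results are ignored. Write $\phi_{\pi'}(x)$ for the probability that the test $\phi$ rejects when $X=x$ and the kernel is $\pi'$. We call $\phi$ \emph{valid} if
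\begin{equation}\label{eqn:valid}
\sum_x Q(x)\phi_{\pi'}(x)\leq\alpha\quad\textnormal{for every reversible pair $(Q,\pi')$},
\end{equation}
and \emph{exact} if equality holds for every reversible pair. A test may be designed with full knowledge of the problem at hand. Condition~\eqref{eqn:valid} asks only that its Type-I guarantee rest on reversibility alone, as all the guarantees above do.

Suppose a sampling scheme makes $X$ exchangeable with its copies for every reversible pair. Breaking ties at random can only decrease the rank p-value, and makes it uniform. The resulting rank test is therefore dominated by an exact test with the same calls. The same holds under weighted exchangeability, when the weights are computed from the simulated states. Thus a limit on the power of exact tests applies to all of these methods.

A test is \emph{local} if each $Z_k$ is one of $X,X_1,\dots,X_{k-1}$. It has a \emph{fixed design} if $Z_k=X_{j_k}$, where $X_0=X$ and the indices $j_k<k$ depend only on the seed. All the tests cited so far have fixed designs, as do the tree samplers of \citet{howes}. Adaptive tests can do much more. They can repeat a step until they like the outcome, or estimate transition probabilities along a route of their choosing.

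From now on, fix a reversible pair $(Q_0,\pi)$ with $Q_0(x)>0$ for all $x$, and an alternative $Q_1$ with likelihood ratio $f=Q_1/Q_0$. We write $\P_j$ and $\E_j$ for probability and expectation when $X\sim Q_j$ and the kernel is $\pi$, and abbreviate $\E_j[u(X)]$ to $\E_j[u]$. The Type-II error of $\phi$ is
\[\beta(\phi)=\E_1[1-\phi_\pi].\]

\subsubsection{Tilted serial sampling}\label{sec:serial}

Our upper bounds use one family of exact tests. Choose a statistic $T:\cX\to\R$, a \emph{tilt} $w:\cX\to(0,\infty)$, and a partition of $\cX$ into blocks. To take one step from $x$, call the kernel to get a proposal $y$. If $y$ lies in the same block as $x$, move to it with probability $\min\{1,w(y)/w(x)\}$. In all other cases stay at $x$. Denote the resulting kernel by $\pi_w$.

The \emph{tilted serial test} with $m$ calls draws $I$ uniformly from $\{0,\dots,m\}$ and sets $\omega_I=X$. It completes a path $\omega=(\omega_0,\dots,\omega_m)$ by running $\pi_w$ from $X$, independently to the left and to the right. It rejects when $p\leq\alpha$, where $U\sim\textnormal{Unif}[0,1]$ and
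\begin{equation}\label{eqn:serial}
p=\frac{\sum_{i=0}^m w(\omega_i)^{-1}\big(\One{T(\omega_i)>T(X)}+U\cdot\One{T(\omega_i)=T(X)}\big)}{\sum_{i=0}^m w(\omega_i)^{-1}}.
\end{equation}
With $w\equiv1$ and a single block, this is the \emph{ordinary serial test} of \citet{besag1989}, with random tie-breaking. The general version adds the importance weights of \citet{harrison2012}. It is exact for every choice of $T$, $w$ and partition (Lemma~\ref{lem:serial}), and we claim no novelty for that fact.

\subsection{Our contributions}

Theorem~\ref{thm:upper} shows that any valid test is nearly matched in power by a tilted serial test at the same level. The number of calls grows by a factor of order $1+\Delta$, where $\Delta\leq\KL(Q_1\|Q_0)$. Theorem~\ref{thm:lower} shows that no exact test can improve on this factor in general, for $\Delta$ up to order $N/\log N$. For local tests and log likelihood ratios with bounded increments, the two results give a quadratic law. Of order $N^2$ calls always suffice for an exact test, and of order $N^2/\log N$ are sometimes necessary. Theorem~\ref{thm:fixed} complements them. Within fixed designs, the cost of exchangeability is a factor that depends only on the level and the tolerated loss of power.

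\section{Theoretical guarantees}

\subsection{Every valid test is matched by an exact test}

Let $H(x)=\log\max\{f(x),1\}$. For a test $\phi$, let $\mathcal{V}=\{X,Z_1,X_1,\dots,Z_N,X_N\}$ be the set of states that it touches, and define
\begin{equation}\label{eqn:Delta}
\Delta=\min\Big\{\KL(Q_1\|Q_0),\ \ \E_1\Big[\max_{x\in\mathcal{V}}H(x)-\min_{x\in\mathcal{V}}H(x)\Big]\Big\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\phi$ be a valid level-$\alpha$ test with $N$ calls. For every $m\geq1$, there are a tilt and a partition such that the level-$\alpha$ tilted serial test $\psi$, with $m$ calls and statistic $T=f$, satisfies
\[\beta(\psi)\leq\beta(\phi)+15\left(\frac{N(1+\Delta)}{m+1}\right)^{1/3}.\]
\end{theorem}

\noindent The theorem needs no mixing or irreducibility assumption, and $\phi$ need not be local. The two tests have the same level, and the bound does not involve $\alpha$, so it applies equally at very small levels. The tilt and the partition depend on $\phi$ and on the testing problem.

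\paragraph{The idea of the proof.}
Whatever the tilt, the Type-II error of the serial test can be attributed to a measure $gQ_0$, which plays the role of a least favorable null. There is also a perturbation of $\pi$ that is reversible for a measure close to $gQ_0$. If $\phi$ could not detect this perturbation, then~\eqref{eqn:valid} would force it to have nearly as large an error. The difficulty is that an adaptive test can spend its calls exactly where the perturbation is large. We prevent this by choosing $w$ so that $wgQ_0$ dominates the distribution of the calls made by $\phi$. Since $g$ depends on $w$, this is a fixed-point problem.

\subsection{A matching lower bound for all exact tests}

One might hope to remove the factor $\Delta$ with a better exchangeable sampler. Our second result rules this out.

\begin{theorem}\label{thm:lower}
For each $\alpha\in(0,1/2)$ there is a constant $C$ with the following property. Let $b\geq4$ and $1\leq n\leq2^b/b$ be integers. Then there are a reversible pair $(Q_0,\pi)$ and an alternative $Q_1$, with
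\[\KL(Q_1\|Q_0)\leq Cn\quad\textnormal{and}\quad|\log f(x)-\log f(y)|\leq C\textnormal{ whenever }\pi(y\mid x)>0,\]
for which the following hold at level $\alpha$.
\begin{enumerate}
\item[(a)] Some valid local test with at most $C2^b$ calls has power at least $1-\alpha$.
\item[(b)] Every exact test with at most $n2^b/3$ calls has power at most $\alpha+2^{2-n}$.
\item[(c)] Every valid fixed-design test with $M$ calls has power at most $\alpha+2^{-n}+3\sqrt{M2^{-nb}}$.
\end{enumerate}
\end{theorem}

\noindent Here $N\asymp2^b$ and $\Delta\lesssim n$. For large $n$, part (b) says that exact tests have almost trivial power until they have made of order $Nn$ calls. This matches Theorem~\ref{thm:upper}. Part (b) covers adaptive and nonlocal tests, with any statistic.

\paragraph{Where the gain comes from.}
In the example, rejection is justified only if the product of $n$ small transition probabilities is tiny. A conservative test can pool evidence about them. It spreads $N$ calls over the $n$ states and sees none of these transitions. It concludes that their average probability is $O(1/N)$, and so that their product is at most $(O(1/N))^n$. It accepts a small chance of being wrong. An exact test must instead balance its rejection probabilities for every kernel at once. This forces an algebraic identity, which continues to hold for complex transition probabilities. The identity shows that an exact test needs as many calls as if it had to check each of the $n$ states separately.

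\subsection{Fixed designs}

The gain in Theorem~\ref{thm:lower} comes from an adaptive test. For fixed designs, the attainable power has a simple description. Write $\pi u(x)=\sum_y\pi(y\mid x)u(y)$, and let
\[\cE(u)=\E_0[u(u-\pi u)]=\frac12\sum_{x,y}Q_0(x)\pi(y\mid x)\big(u(x)-u(y)\big)^2\]
be the Dirichlet form of the chain. For $\tau>0$, define
\[\beta_*(\tau)=\sup\Big\{\E_0\big[\min\{f,g\}-\alpha g\big]\ :\ g\geq0,\ \cE(\sqrt g)\leq1/\tau\Big\}.\]
If only constant $g$ were allowed, this would be the Type-II error of the Neyman--Pearson test. The constraint also admits thresholds that look nearly constant to a chain run for much fewer than $\tau$ steps.

\begin{theorem}\label{thm:fixed}
Let $\phi$ be a valid level-$\alpha$ fixed-design test with $N$ calls. Let $\psi$ be the ordinary level-$\alpha$ serial test with $m$ calls and $T=f$. For every $\tau>0$,
\[\beta(\phi)\geq\beta_*(\tau)-\sqrt{\frac{18N}{\tau}}
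\qquad\textnormal{and}\qquad
\beta(\psi)\leq\beta_*(\tau)+\frac{\tau}{2\alpha(m+1)}.\]
Consequently,
\[\beta(\psi)\leq\beta(\phi)+4\left(\frac{N}{\alpha(m+1)}\right)^{1/3}.\]
\end{theorem}

\noindent In contrast to Theorem~\ref{thm:upper}, the test $\psi$ is explicit. It has no tuning parameter other than $m$, and it needs $f$ only up to a normalizing constant.

\section{Applications}

We give three consequences, concerning chains that make small moves, composite alternatives, and the parallel sampler~\eqref{eqn:naive}.

\subsection{A quadratic law for chains with small moves}

Many samplers change a small part of the data at each step, such as one spin or a few cells of a table. The log likelihood ratio then often has bounded increments:
\begin{equation}\label{eqn:lipschitz}
f>0\quad\textnormal{and}\quad|\log f(x)-\log f(y)|\leq K\textnormal{ whenever }\pi(y\mid x)>0.
\end{equation}

\begin{proposition}\label{prop:quadratic}
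Assume~\eqref{eqn:lipschitz}, and let $\epsilon>0$. For every valid local test $\phi$ with $N$ calls, there is an exact test $\psi$ of the same level, with $\lceil(15/\epsilon)^3N(1+KN)\rceil$ calls, such that $\beta(\psi)\leq\beta(\phi)+\epsilon$.

Conversely, for each $\alpha\in(0,1/2)$ there are constants $K,c>0$ and a sequence of problems satisfying~\eqref{eqn:lipschitz}, with $N\to\infty$, in which a valid local test with $N$ calls has power at least $1-\alpha$. In these problems, all exact tests with at most $cN^2/\log N$ calls, and all valid fixed-design tests with at most $e^{cN}$ calls, have power at most $\alpha+o(1)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:quadratic}]
The states touched by a local test are connected by $N$ transitions of $\pi$. Hence $\Delta\leq KN$, and Theorem~\ref{thm:upper} gives the first claim. For the second, apply Theorem~\ref{thm:lower} with $n=\lfloor2^b/b\rfloor$ and $N=\lceil C2^b\rceil$, and let $b\to\infty$.
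\end{proof}

\subsection{Composite alternatives}

A single exact test can also match $\phi$ against all alternatives at once. Let $q=\min_xQ_0(x)$.

\begin{proposition}\label{prop:complete}
Let $\phi$ be a valid test with $N$ calls, and let $\epsilon>15\big(N(1+\log(1/q))/(m+1)\big)^{1/3}$. There is a finite mixture $\psi$ of tilted serial tests, each with $m$ calls and the same level as $\phi$, such that
\[\psi_\pi(x)\geq\phi_\pi(x)-\epsilon\quad\textnormal{for every }x\in\cX.\]
If $\phi$ has a fixed design, the same holds for a mixture of ordinary serial tests and any $\epsilon>4\big(N/(\alpha(m+1))\big)^{1/3}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
Every $Q_1$ has $\KL(Q_1\|Q_0)\leq\log(1/q)$. By Theorem~\ref{thm:upper}, the open sets $\{Q_1:\E_1[\phi_\pi-\psi_\pi]<\epsilon\}$ cover the probability simplex as $\psi$ ranges over tilted serial tests. Take a finite subcover, and apply von Neumann's minimax theorem to the finite game with payoff $\phi_\pi(x)-\psi_\pi(x)$. For fixed designs, use Theorem~\ref{thm:fixed} instead.
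\end{proof}

\subsection{The power of parallel sampling}

The attraction of~\eqref{eqn:naive} is that its Monte Carlo variability vanishes as $m$ grows. We now show that it detects whatever a fixed design can detect, on nearly the same time scale. Define $A_s=\E_0[\sqrt f\cdot\pi^s\sqrt f]$.

\begin{proposition}\label{prop:parallel}
Let $s\geq2$ be even. The valid test that rejects when $2p_m\leq\alpha$, with $T=f$ in~\eqref{eqn:naive}, has Type-II error at most $\frac2\alpha\big(A_s+\frac1{m+1}\big)$. Moreover, every valid level-$\alpha$ fixed-design test $\phi$ with $N$ calls satisfies
\[A_s\leq4\big(\alpha+\beta(\phi)\big)+6(N/s)^{1/3}.\]
\end{proposition}

\noindent The proof is in Appendix~\ref{app:parallel}. Consider a sequence of problems in which some fixed-design tests with $N$ calls have level and Type-II error tending to zero. Then $A_s\to0$ whenever $s/N\to\infty$ with $s$ even. The test of \citet{barber2026} therefore has power tending to one at any fixed level, however slowly $m\to\infty$.

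\section{Proofs of main results}

\subsection{Preliminaries}

We need a formula for the Type-II error of a serial test, and a bound on how well any test can tell two kernels apart.

\subsubsection{The error of a serial test}

The kernel $\pi_w$ is reversible for the measure $\mu=wQ_0$. Define the path measure
\[\mathsf M(\omega)=\mu(\omega_0)\prod_{i=1}^m\pi_w(\omega_i\mid\omega_{i-1}).\]
For each $\omega\in\cX^{m+1}$, let $r_i=w(\omega_i)^{-1}/\sum_jw(\omega_j)^{-1}$. Call $c$ a \emph{threshold} for $\omega$ if
\begin{equation}\label{eqn:threshold}
\sum_ir_i\One{f(\omega_i)>c}\leq\alpha\leq\sum_ir_i\One{f(\omega_i)\geq c}.
\end{equation}
The thresholds for $\omega$ form a nonempty compact interval in $[0,\max f]$.

\begin{lemma}\label{lem:serial}
Every tilted serial test $\psi$ is exact. If $T=f$, and $c(\omega)$ is a threshold for each $\omega$, then
\[\beta(\psi)=\E_0\big[\min\{f(X),c(\omega)\}-\alpha c(\omega)\big]\qquad\textnormal{and}\qquad\alpha\,\E_0[c(\omega)]\leq1.\]
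\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:serial}]
By detailed balance, $\mathsf M(\omega)$ equals $\mu(\omega_i)$ times the probability of generating $\omega$ from $I=i$ and $X=\omega_i$. Therefore
\begin{equation}\label{eqn:joint}
\P_0\{I=i,\textnormal{ the path is }\omega\}=\frac{\mathsf M(\omega)}{(m+1)\,w(\omega_i)}.
\end{equation}
Given $\omega$, the index $I$ thus has distribution $(r_i)$, and $p$ is a randomized probability integral transform. So $p$ is uniform given $\omega$. This argument applies to any reversible pair, which proves exactness.

Now let $T=f$. By~\eqref{eqn:threshold}, $f(X)>c(\omega)$ implies $p\leq\alpha$, and $f(X)<c(\omega)$ implies $p>\alpha$ almost surely. Hence, almost surely,
\[f(X)\One{p>\alpha}=\min\{f(X),c(\omega)\}-c(\omega)\One{p\leq\alpha}.\]
Taking $\E_0$ gives the formula for $\beta(\psi)$. The last claim follows because $\beta(\psi)\geq0$ and $\E_0[f]=1$.
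\end{proof}

\subsubsection{Changing the kernel}

\begin{lemma}\label{lem:hellinger}
For any two kernels $\pi'$ and $\pi''$, let $\eta(x)=1-\sum_y\sqrt{\pi'(y\mid x)\pi''(y\mid x)}$. Every test with $N$ calls satisfies
\[\big(\phi_{\pi'}(x)-\phi_{\pi''}(x)\big)^2\leq8\,\E\Big[\sum_{k=1}^N\eta(Z_k)\ \Big|\ X=x\Big],\]
where the expectation may be computed under either kernel.
\end{lemma}

\noindent This is a form of the known chain rule for Hellinger distance \citep{jayram2009,foster2024}. A short proof is given in Appendix~\ref{app:hellinger}.

\subsection{Proof of Theorem~\ref{thm:upper}}

The main work is in the next proposition, where the thresholds are confined to a window of logarithmic width $2D$.

\begin{proposition}\label{prop:core}
Let $\phi$ be a valid test with $N$ calls, and let $D>0$. Let $L:\cX\to(0,\infty)$ satisfy $\E_0[L]\leq1$, and $L(x)=L(y)$ whenever $\pi(y\mid x)>0$. Then there is a tilt such that the tilted serial test $\psi$, with $m$ calls, one block and $T=f$, satisfies
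\[\beta(\psi)\leq\beta(\phi)+\E_0[L]+Q_1\{f>e^{2D}L\}+9\sqrt{\frac{6ND}{m+1}}.\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Put $Z_0=X$, and define the occupation density of $\phi$ under the alternative,
\[\lambda(x)=\frac1{(N+1)Q_0(x)}\sum_{k=0}^N\P_1\{Z_k=x\}.\]
Note that $\E_0[\lambda]=1$.

\medskip\noindent\textbf{Step 1: choosing the tilt.}
Let $\cG=\{g\in\R^\cX:L\leq g\leq e^{2D}L\}$. For $g\in\cG$, consider the serial test with tilt
\[w=\alpha+\lambda/g.\]
Given a choice of thresholds $c(\omega)$, let $\bar c(\omega)$ be the point of $[L(\omega_0),e^{2D}L(\omega_0)]$ closest to $c(\omega)$. Let $\Phi(g)$ be the set of all functions $x\mapsto\E_0[\bar c(\omega)\mid X=x]$ obtained in this way.

The function $L$ is constant along every path of positive probability, so $\Phi(g)\subseteq\cG$. The set $\Phi(g)$ is a linear image of a finite product of compact intervals, so it is nonempty and convex. The path probabilities and the weights $r_i$ are continuous in $g$. The left side of~\eqref{eqn:threshold} is lower semicontinuous in $(g,c)$, and the right side is upper semicontinuous. Since thresholds are bounded, it follows that $\Phi$ has a closed graph. By the fixed-point theorem of \citet{kakutani1941}, there are $g\in\cG$ and thresholds for the corresponding tilt such that
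\begin{equation}\label{eqn:fixedpoint}
g(x)=\E_0[\bar c(\omega)\mid X=x],\qquad wg=\alpha g+\lambda.
\end{equation}
Fix these choices, and let $\psi$ be the resulting test. Almost surely,
\[\bar c\leq c+L(X),\qquad\min\{f(X),\bar c\}\geq\min\{f(X),c\}-f(X)\One{f(X)>e^{2D}L(X)}.\]
By Lemma~\ref{lem:serial} and Jensen's inequality given $X$, we get $\alpha\E_0[g]\leq2$ and
\begin{equation}\label{eqn:dual}
\E_0\big[\min\{f,g\}-\alpha g\big]\geq\beta(\psi)-\E_0[L]-Q_1\{f>e^{2D}L\}.
\end{equation}

\medskip\noindent\textbf{Step 2: the function $g$ is smooth.}
Let $v=\sqrt g$. Summing over unordered pairs in the last expression, define
\[\delta=\sum_x\mu(x)v(x)\big(v(x)-\pi_wv(x)\big)=\sum_{\{x,y\}}Q_0(x)\pi(y\mid x)\min\{w(x),w(y)\}\big(v(x)-v(y)\big)^2.\]
We claim that
\begin{equation}\label{eqn:energy}
\delta\leq\frac{6D}{m+1}.
\end{equation}
Let $G=\sum_x\mu(x)g(x)=\alpha\E_0[g]+1\leq3$. By~\eqref{eqn:joint} and~\eqref{eqn:fixedpoint},
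\begin{equation}\label{eqn:marginal}
\mu(x)g(x)=\frac1{m+1}\sum_{i=0}^m\ \sum_{\omega:\,\omega_i=x}\bar c(\omega)\mathsf M(\omega).
\end{equation}
In particular, $\mathsf R=\bar c\,\mathsf M/G$ is a probability distribution on paths. So is
\[\mathsf S(\omega)=\frac{\mu(\omega_0)g(\omega_0)}{G}\prod_{i=1}^m\frac{\pi_w(\omega_i\mid\omega_{i-1})\,v(\omega_i)}{\pi_wv(\omega_{i-1})},\]
which is the law of a Markov chain. On their common support,
\[\frac{\mathsf S(\omega)}{\mathsf R(\omega)}=\frac{v(\omega_0)\,\pi_wv(\omega_m)}{\bar c(\omega)}\prod_{i=0}^m\frac{v(\omega_i)}{\pi_wv(\omega_i)}\geq e^{-2D}\prod_{i=0}^m\frac{v(\omega_i)}{\pi_wv(\omega_i)},\]
because $v\geq\sqrt L$, $\pi_wv\geq\sqrt L$ and $\bar c\leq e^{2D}L$. By Jensen's inequality, $\log(\mathsf S/\mathsf R)$ has nonpositive mean under $\mathsf R$. Using~\eqref{eqn:marginal} and then $\log t\geq1-1/t$, we find
\[2D\geq\frac{m+1}G\sum_x\mu(x)v(x)^2\log\frac{v(x)}{\pi_wv(x)}\geq\frac{m+1}G\,\delta.\]
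This proves~\eqref{eqn:energy}. If $\delta>1$, the proposition is now trivial, so assume that $\delta\leq1$.

\medskip\noindent\textbf{Step 3: a nearby reversible kernel.}
Fix a total order $\prec$ on $\cX$ along which $w$ is nondecreasing, and let $x\vee y$ be the later of $x$ and $y$. Define
\[\tilde g(x)=\sum_y\pi(y\mid x)g(x\vee y),\qquad\tilde\pi(y\mid x)=\frac{\pi(y\mid x)g(x\vee y)}{\tilde g(x)}.\]
The product $\tilde g(x)Q_0(x)\tilde\pi(y\mid x)$ is symmetric in $x$ and $y$. Applying~\eqref{eqn:valid} to the normalization of $\tilde gQ_0$ gives
\begin{equation}\label{eqn:usevalid}
\E_0[\tilde g\,\phi_{\tilde\pi}]\leq\alpha\,\E_0[\tilde g].
\end{equation}
To measure the perturbation at $x$, let $s_x(y)=v(x\vee y)/v(x)$ and $h(x)=\|s_x-1\|^2$. Norms and inner products in this step are those of $L^2(\pi(\cdot\mid x))$. Since $s_x(y)=1$ unless $x\prec y$,
\[\E_0[wgh]=\sum_{x\prec y}Q_0(x)\pi(y\mid x)\,w(x)\big(v(y)-v(x)\big)^2=\delta.\]
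The identity $wg=\alpha g+\lambda$ now yields two bounds:
\begin{equation}\label{eqn:hbounds}
\alpha\,\E_0[gh]\leq\delta,\qquad\E_1\Big[\sum_{k=0}^Nh(Z_k)\Big]=(N+1)\E_0[\lambda h]\leq2N\delta.
\end{equation}
Let $\eta$ be as in Lemma~\ref{lem:hellinger}, for the kernels $\pi$ and $\tilde\pi$. Then
\begin{equation}\label{eqn:pointwise}
\big|\sqrt{\tilde g/g}-1\big|\leq\sqrt h\qquad\textnormal{and}\qquad\eta\leq h.
\end{equation}
The first bound is the triangle inequality, since $\tilde g(x)/g(x)=\|s_x\|^2$. For the second, write $\eta(x)=1-\rho$, where $\rho=\langle s_x,1\rangle/\|s_x\|\in[0,1]$. The squared distance from $1$ to the line spanned by $s_x$ is $1-\rho^2$. Hence $h(x)\geq1-\rho^2\geq\eta(x)$.

\medskip\noindent\textbf{Step 4: bounding the error of $\phi$.}
Let $a=\min\{f,\tilde g\}$. By~\eqref{eqn:usevalid},
\[\beta(\phi)\geq\E_0[a(1-\phi_\pi)]\geq\E_0[a]-\alpha\E_0[\tilde g]-\E_1\big[|\phi_\pi-\phi_{\tilde\pi}|\big].\]
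By~\eqref{eqn:pointwise}, we have $a\geq\min\{f,g\}\min\{1,\tilde g/g\}\geq\min\{f,g\}-2f\sqrt h$, and $\tilde g\leq g(1+\sqrt h)^2$. The Cauchy--Schwarz inequality, \eqref{eqn:hbounds} and Lemma~\ref{lem:hellinger} therefore give
\begin{align*}
\E_0[a]&\geq\E_0[\min\{f,g\}]-2\sqrt{\E_1[h(Z_0)]},\\
\alpha\E_0[\tilde g]&\leq\alpha\E_0[g]+2\sqrt{2\delta}+\delta,\\
\E_1\big[|\phi_\pi-\phi_{\tilde\pi}|\big]&\leq\Big(8\,\E_1\Big[\sum_{k=1}^Nh(Z_k)\Big]\Big)^{1/2}.
\end{align*}
By Cauchy--Schwarz and~\eqref{eqn:hbounds}, the two terms involving $h$ add up to at most $\sqrt{24N\delta}$. Since $\delta\leq1$ and $\sqrt{24}+2\sqrt2+1<9$,
\[\beta(\phi)\geq\E_0\big[\min\{f,g\}-\alpha g\big]-9\sqrt{N\delta}.\]
Together with~\eqref{eqn:dual} and~\eqref{eqn:energy}, this proves the proposition.
\end{proof}

We now deduce the theorem. It suffices to show that, for each $D\geq1$, some tilted serial test with $T=f$ satisfies
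\begin{equation}\label{eqn:tradeoff}
\beta(\psi)\leq\beta(\phi)+\frac{1+\Delta}D+9\sqrt{\frac{6ND}{m+1}}.
\end{equation}
Indeed, let $\epsilon=(N(1+\Delta)/(m+1))^{1/3}$. We may assume $\epsilon<1/15$. With $D=(1+\Delta)/(5\epsilon)$, the two error terms sum to $(5+9\sqrt{6/5})\epsilon\leq15\epsilon$. There are two cases, according to which term attains the minimum in~\eqref{eqn:Delta}.

\paragraph{The divergence case.}
Apply Proposition~\ref{prop:core} with $L\equiv e^{-D}\leq1/(eD)$. Since $t\log(1/t)\leq1/e$, we have $\E_1[H]\leq\Delta+1/e$. By Markov's inequality, $Q_1\{f>e^D\}\leq(\Delta+1/e)/D$. This gives~\eqref{eqn:tradeoff}.

\paragraph{The range case.}
For $t\in[0,D]$, partition $\cX$ by the value of $B(x)=\lfloor(H(x)-t)/D\rfloor$. If $t$ is uniform on $[0,D]$ and independent of the test, the $\P_1$-probability that $\mathcal V$ meets more than one block is at most $\Delta/D$. Fix a value of $t$ for which this bound holds.

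Let $\pi^B$ be the kernel obtained from $\pi$ by refusing all moves between blocks. It is reversible for $Q_0$. The runs of $\phi$ under $\pi$ and $\pi^B$ can be coupled to agree whenever $\mathcal V$ lies in one block. So the Type-II error of $\phi$ under $\pi^B$ is at most $\beta(\phi)+\Delta/D$.

Apply Proposition~\ref{prop:core} to $(Q_0,\pi^B)$, with $L=\exp(t+(B-1)D)$. Then $f<e^{2D}L$ everywhere. Also $L\leq e^{-D}\max\{f,1\}$, so $\E_0[L]\leq2e^{-D}\leq1/D$. The one-block serial test run on $\pi^B$ has the same distribution as the serial test with this partition run on $\pi$. This gives~\eqref{eqn:tradeoff} and completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The example.}
Let $\ell=nb$ and $\cX=\{0,1,\dots,\ell+n\}$. For $0<z\leq3/4$, define a birth--death kernel $\pi_{(z)}$ by
\[\pi_{(z)}(j+1\mid j)=\tfrac14\ \ (j<\ell+n),\qquad
\pi_{(z)}(j-1\mid j)=\begin{cases}\frac12,&1\leq j\leq\ell,\\ z,&j>\ell,\end{cases}\]
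with the remaining probability placed at $j$. It is reversible for the weights
\[\sigma_z(j)=2^{-j}\ \ (0\leq j\leq\ell),\qquad\sigma_z(\ell+i)=2^{-\ell}(4z)^{-i}\ \ (1\leq i\leq n).\]
Set
\[A=\frac{16e^2}\alpha\log\frac4\alpha,\qquad\kappa=\frac{A+1}\alpha,\qquad z_0=\frac{2^{-b}}{4\kappa}.\]
Take $\pi=\pi_{(z_0)}$, $Q_0\propto\sigma_{z_0}$, and $f(j)\propto\kappa^{-2(j-\ell)_+}$. The increments of $\log f$ are at most $2\log\kappa$. Since $\min f\leq1$, we also have $\KL(Q_1\|Q_0)\leq\max\log f\leq2n\log\kappa$.

For a normalizing constant $S\geq1$, the alternative is $Q_1(j)=2^{-j}/S$ for $j\leq\ell$, and $Q_1(\ell+i)=2^{-b(n-i)}\kappa^{-i}/S$. As $2^b\geq16$ and $\kappa\geq16/\alpha$,
\begin{equation}\label{eqn:rightmass}
\P_1\{X>\ell\}\leq\min\{n16^{-n},2/\kappa\}\leq\min\{2^{-n},\alpha/4\}.
\end{equation}

\paragraph{Part (a): the test.}
We first describe how to estimate the logarithm of a transition probability $u=\pi'(y\mid x)>0$. Call the kernel at $x$ until it returns $y$. Let $W$ be a sum of independent standard exponential variables, one for each call. Then $uW$ is standard exponential. With $\gamma$ denoting Euler's constant, $-\log W-\gamma$ therefore has mean $\log u$ and variance $\zeta(2)<2$.

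If $X>\ell$, the test does not reject. If $X=j\leq\ell$, it runs two phases. In the first, it works from left to right to estimate
\[\theta_j(\pi')=\sum_{i=j}^{\ell+n-1}\log\pi'(i+1\mid i)-\sum_{i=j}^{\ell-1}\log\pi'(i\mid i+1).\]
Each term is estimated by averaging $r=\lceil24b/(\alpha n)\rceil$ independent copies of the estimator above. If all these transitions have positive probability, the resulting estimate $\hat\theta$ is unbiased, with variance at most $6\ell/r\leq\alpha n^2/4$. By Chebyshev's inequality,
\begin{equation}\label{eqn:chebyshev}
\P\{|\hat\theta-\theta_j(\pi')|>n\}\leq\alpha/4.
\end{equation}
This bound refers to the first phase run to completion. The actual test stops without rejecting if that phase needs more than $40r\ell/\alpha$ calls.

In the second phase, the test makes $k=\lceil A2^b/n\rceil$ calls at each of the states $\ell+1,\dots,\ell+n$. It rejects if none of these calls returns the left neighbor of the state called, and
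\[\hat\theta\geq\theta_j(\pi)-n,\qquad\textnormal{where }\theta_j(\pi)=-(\ell-j+2n)\log2.\]
The test is local, since it reaches each state before calling it. Because $b^2\leq2^b$ and $nb\leq2^b$, we have $r\ell\leq(24/\alpha+1)2^b$ and $nk\leq(A+1)2^b$. So the number of calls is at most $C2^b$, for a constant $C$ depending only on $\alpha$.

\paragraph{Part (a): power.}
Under $(Q_1,\pi)$, the test can fail to reject in four ways, each of probability at most $\alpha/4$. First, we may have $X>\ell$, which is covered by~\eqref{eqn:rightmass}. Second, the first phase may be cut short. Its expected length is at most $r(4(\ell+n)+2\ell)\leq10r\ell$, so Markov's inequality applies. Third, $\hat\theta$ may be too small, which is covered by~\eqref{eqn:chebyshev}. Fourth, the second phase may see a step to the left. This has probability at most $nkz_0\leq(A+1)/(4\kappa)=\alpha/4$. Hence the power is at least $1-\alpha$.

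\paragraph{Part (a): validity.}
Let $(Q,\pi')$ be any reversible pair on $\cX$, not necessarily a birth--death chain. Let $\bar q$ be the average of $\pi'(i-1\mid i)$ over the $n$ states $i>\ell$. Suppose that the test rejects with probability greater than $\alpha/4$ when $X=j$. Then $j\leq\ell$, and every transition required in the first phase has positive probability. By~\eqref{eqn:chebyshev}, $\theta_j(\pi')\geq\theta_j(\pi)-2n$. The second phase is passed with probability at most $e^{-nk\bar q}$, so $\bar q\leq2^{-b}\alpha/(16e^2)$.

Now apply detailed balance along $j,j+1,\dots,\ell+n$, followed by the inequality of arithmetic and geometric means:
\[Q(j)=Q(\ell+n)\,e^{-\theta_j(\pi')}\prod_{i>\ell}\pi'(i-1\mid i)\leq2^{\ell-j}(4e^2\bar q)^n\leq2^{-j}(\alpha/4)^n.\]
All such states $j$ together have $Q$-probability at most $\alpha/2$. From every other state, the test rejects with probability at most $\alpha/4$. The test is therefore valid.

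\paragraph{Part (b).}
Let $\psi$ be an exact test with $m\leq n2^b/3$ calls. Write $d\in\{0,1\}$ for its decision, and put $P_j(z)=\psi_{\pi_{(z)}}(j)-\alpha$. Then
\[P_j(z)=\E\Big[\sum_{x_1,\dots,x_m}(d-\alpha)\prod_{k=1}^m\pi_{(z)}(x_k\mid Z_k)\Big].\]
Here the expectation is over the seed. Given the seed, $Z_k$ is determined by $j,x_1,\dots,x_{k-1}$, and $d$ by $j,x_1,\dots,x_m$. The right side is a polynomial in $z$, and we use it to define $P_j$ on all of $\mathbb C$. For complex $z$, each row of $\pi_{(z)}$ satisfies $\sum_y|\pi_{(z)}(y\mid x)|\leq1+2|z|$. Summing over $x_m,x_{m-1},\dots,x_1$ in turn gives
\[|P_j(z)|\leq(1+2|z|)^m.\]

Exactness says that $\sum_j\sigma_z(j)P_j(z)=0$ for $0<z\leq3/4$. Equivalently,
\[F(z):=\sum_{j=0}^\ell2^{-j}P_j(z)=-2^{-\ell}\sum_{i=1}^n(4z)^{-i}P_{\ell+i}(z).\]
This is an identity between rational functions, so it holds for all complex $z\neq0$. On the circle $|z|=2^{-b}$, the right side gives
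\[|F(z)|\leq2^{-nb}\sum_{i=1}^n2^{(b-2)i}\cdot\exp(2m2^{-b})\leq2\cdot4^{-n}e^{2n/3}\leq2^{1-n}.\]
The left side shows that $F$ is a polynomial, and $z_0$ lies inside the circle. By the maximum principle, $|F(z_0)|\leq2^{1-n}$. Using~\eqref{eqn:rightmass},
\[\E_1[\psi_\pi]-\alpha\leq\frac{F(z_0)}S+\P_1\{X>\ell\}\leq2^{1-n}+2^{-n}\leq2^{2-n}.\]

\paragraph{Part (c).}
Let $g(j)=f(j)\One{j\leq\ell}$. This function changes only across the edge $\{\ell,\ell+1\}$, so $\cE(\sqrt g)=Q_1(\ell)/4\leq2^{-nb}/4$. Lemma~\ref{lem:fixed} below, with $a=g$, gives $\E_0[g\phi_\pi]\leq\alpha+3\sqrt{M2^{-nb}}$. Adding~\eqref{eqn:rightmass} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

\paragraph{Lower bound for fixed designs.}
A fixed design cannot direct its calls toward a perturbation of the kernel. The next lemma makes this precise.

\begin{lemma}\label{lem:fixed}
Let $\phi$ be a valid fixed-design test with $N$ calls. For any functions $0\leq a\leq g$,
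\[\E_0[a\phi_\pi]\leq\alpha\,\E_0[g]+\sqrt{18N\,\cE(\sqrt g)\,\E_0[a]}.\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Let $v=\sqrt g$ and $\tilde g=v\cdot\pi v$. Define $\tilde\pi(y\mid x)=\pi(y\mid x)v(y)/\pi v(x)$, leaving the row of $\pi$ unchanged where $\pi v(x)=0$. This kernel is reversible for $\tilde gQ_0$, and $\E_0[\tilde g]=\E_0[g]-\cE(v)$. Validity gives $\E_0[\tilde g\phi_{\tilde\pi}]\leq\alpha\E_0[g]$. With $\tilde a=\min\{a,\tilde g\}$, we therefore have
\begin{equation}\label{eqn:split}
\E_0[a\phi_\pi]\leq\alpha\,\E_0[g]+\E_0[a-\tilde a]+\E_0\big[\tilde a\,|\phi_\pi-\phi_{\tilde\pi}|\big].
\end{equation}

Wherever $a>0$, we have $a-\tilde a\leq a(1-\tilde g/g)_+\leq\sqrt a\,|v-\pi v|$. By Jensen's inequality, $\E_0[(v-\pi v)^2]\leq2\cE(v)$. So the second term of~\eqref{eqn:split} is at most $\sqrt{2\cE(v)\E_0[a]}$.

For the third term, let $\eta$ be as in Lemma~\ref{lem:hellinger}, for $\pi$ and $\tilde\pi$. Wherever $\tilde g>0$, we have $1-\eta=\pi\sqrt v/\sqrt{\pi v}$. Since $\eta\leq1-(1-\eta)^2$,
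\[\tilde g(x)\eta(x)\leq v(x)\Big(\pi v(x)-\big(\pi\sqrt v(x)\big)^2\Big)\leq v(x)\sum_y\pi(y\mid x)\Big(\sqrt{v(y)}-\sqrt{v(x)}\Big)^2.\]
Average over $Q_0$ and symmetrize. The inequality $(s+t)(\sqrt s-\sqrt t)^2\leq(s-t)^2$ then gives $\E_0[\tilde g\eta]\leq\cE(v)$. When a fixed design is started from a stationary distribution of its kernel, every $Z_k$ has that distribution. So Lemma~\ref{lem:hellinger}, with the expectation computed under $\tilde\pi$, gives
\[\E_0\big[\tilde g\,(\phi_\pi-\phi_{\tilde\pi})^2\big]\leq8N\,\E_0[\tilde g\eta]\leq8N\cE(v).\]
By Cauchy--Schwarz, the third term of~\eqref{eqn:split} is at most $\sqrt{8N\cE(v)\E_0[a]}$. Finally, $\sqrt2+\sqrt{8N}\leq\sqrt{18N}$.
\end{proof}

Given $g\geq0$ with $\cE(\sqrt g)\leq1/\tau$, take $a=\min\{f,g\}$, so that $\E_0[a]\leq1$. Then
\[\beta(\phi)\geq\E_0[a(1-\phi_\pi)]\geq\E_0\big[\min\{f,g\}-\alpha g\big]-\sqrt{18N/\tau}.\]
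Taking the supremum over $g$ proves the first inequality of the theorem.

\paragraph{Upper bound for the serial test.}
We use the following smoothing property, proved in Appendix~\ref{app:smoothing}.

\begin{lemma}\label{lem:smoothing}
For the ordinary serial sampler, let $J$ be any function of the path, and let $u(x)=\E_0[J(\omega)\mid X=x]$. Then $\cE(u)\leq\frac2{m+1}\E_0[J(\omega)^2]$.
\end{lemma}

Choose thresholds $c(\omega)$, and let $u_t(x)=\P_0\{c(\omega)>t\mid X=x\}$. By Lemma~\ref{lem:serial},
\[\beta(\psi)=\E_0\Big[\int_0^fu_t\,dt-\alpha\int_0^\infty u_t\,dt\Big].\]
By Lemmas~\ref{lem:smoothing} and~\ref{lem:serial},
\[\int_0^\infty\cE(u_t)\,dt\leq\frac{2\,\E_0[c(\omega)]}{m+1}\leq\frac2{\alpha(m+1)}.\]
Let $\epsilon=\tau/(2\alpha(m+1))$, and define $\chi(u)=\min\{u,u^2/(4\epsilon)\}$ on $[0,1]$. Then $u-\epsilon\leq\chi(u)\leq u$, and $\sqrt\chi$ is Lipschitz with constant $1/(2\sqrt\epsilon)$. Set
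\[g=\int_0^\infty\chi(u_t)\,dt.\]
Since $\chi\leq1$, we have $\min\{f,g\}\geq\int_0^f\chi(u_t)\,dt\geq\int_0^fu_t\,dt-\epsilon f$. Hence
\[\E_0\big[\min\{f,g\}-\alpha g\big]\geq\beta(\psi)-\epsilon.\]
Also, $\sqrt{g(x)}$ is the $L^2(dt)$ norm of $\sqrt{\chi(u_t(x))}$. By the triangle inequality,
\[\cE(\sqrt g)\leq\int_0^\infty\cE\big(\sqrt{\chi(u_t)}\big)\,dt\leq\frac1{4\epsilon}\cdot\frac2{\alpha(m+1)}=\frac1\tau.\]
Thus $\beta_*(\tau)\geq\beta(\psi)-\epsilon$, which is the second inequality of the theorem.

For the last claim, put $y=N/(\alpha(m+1))$ and $\tau=18^{1/3}Ny^{-2/3}$. The two error terms sum to $\frac32(18y)^{1/3}\leq4y^{1/3}$. \qed

\section{Discussion}

Within the model of Section~\ref{sec:model}, what can be gained by leaving exchangeability depends on how the copies are generated. With a fixed design, the gain is at most a constant factor in computation, at a given level and power tolerance. Adaptive sampling can be exponentially more efficient than any fixed design. Weighted exchangeability recovers this gain up to a factor $1+\Delta$, and in some problems that last factor is available only to tests that are not exact.

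\paragraph{Relation to MCMC significance tests.}
Earlier power analyses treat particular samplers. \citet{besag1989} and \citet{howes} compute the limiting power of hub-and-spoke sampling for a Gaussian autoregression. Howes also proves that the serial p-value converges to the ideal one for irreducible chains, and compares the two samplers heuristically. Theorem~\ref{thm:fixed} gives a finite-sample comparison of the serial sampler with all fixed designs. \citet{dombowsky2026} show that e-values built from hub-and-spoke sampling approach log-optimality as the chain mixes. Our benchmark is instead the best valid test with a given budget, which remains meaningful before mixing. \citet{azarmehr2026} study a related access model, in which a partially observed chain can be rewound, with the different aim of identifying its initial state.

\paragraph{Relation to classical testing theory.}
Exact tests are the similar tests of the classical theory, with the kernel as nuisance parameter. Ranking by the likelihood ratio within an orbit goes back to \citet{lehmann1949}; see \citet{tibshirani2026} for Neyman--Pearson optimality under exchangeability in conformal prediction. In those settings the sampling scheme is given, whereas here the test chooses it. Complex analysis was applied to similar tests by \citet{linnik1968}. Bounding query complexity through the polynomial form of an acceptance probability is also a standard method \citep{nisan1994}. The proof of Theorem~\ref{thm:lower}(b) draws on both ideas.

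\paragraph{Relation to tools for Markov chains.}
Tilting a chain and then reweighting is umbrella sampling \citep{torrie1977}. The validity of weighted ranks is due to \citet{harrison2012}, and the general notion of weighted exchangeability appears in \citet{tibshirani2019}. Step 2 of Proposition~\ref{prop:core} uses the change of measure of \citet{donsker1975}. Lemma~\ref{lem:smoothing} is dual to a variance bound of the type in \citet{kipnis1986}. The measures $gQ_0$ in the definition of $\beta_*$ are close relatives of the locally stationary distributions of \citet{liu2024}, which here serve as least favorable nulls.

\paragraph{Limitations.}
Theorem~\ref{thm:upper} proves that a good tilt exists. It does not show how to find or evaluate one efficiently. We count total calls, so we give no credit for parallel computation, nor for the low conditional variability that motivates~\eqref{eqn:naive}. Our model excludes tests whose validity uses more than reversibility, such as a proved mixing bound or the formula for an unnormalized null density. Theorem~\ref{thm:lower}(b) assumes a hard cap on the number of calls. We have not tried to optimize the exponent $1/3$.

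\paragraph{Open questions.}
We do not know whether the quadratic bound of Proposition~\ref{prop:quadratic} holds without bounded increments. Nonreversible chains, with access to both the kernel and its reversal, would need a different least favorable perturbation. Finally, it would be useful to learn a nearly optimal tilt from pilot runs that are independent of the data. Exactness would be preserved however poorly the tilt was learned.

\begin{thebibliography}{99}

\bibitem[Azarmehr et~al.(2026)]{azarmehr2026}
A.~Azarmehr, S.~Behnezhad, A.~Ghafari, and M.~Sudan.
Markov chains with rewinding. arXiv:2602.16028, 2026.

\bibitem[Barber and Ramdas(2026)]{barber2026}
R.~F. Barber and A.~Ramdas.
Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010, 2026.

\bibitem[Besag and Clifford(1989)]{besag1989}
J.~Besag and P.~Clifford.
Generalized Monte Carlo significance tests. \emph{Biometrika}, 76:633--642, 1989.

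\bibitem[Chikina et~al.(2017)]{chikina2017}
M.~Chikina, A.~Frieze, and W.~Pegden.
Assessing significance in a Markov chain without mixing. \emph{Proceedings of the National Academy of Sciences}, 114:2860--2864, 2017.

\bibitem[Chikina et~al.(2020)]{chikina2020}
M.~Chikina, A.~Frieze, J.~Mattingly, and W.~Pegden.
Separating effect from significance in Markov chain tests. \emph{Statistics and Public Policy}, 7:101--114, 2020.

\bibitem[Dombowsky et~al.(2026)]{dombowsky2026}
A.~Dombowsky, B.~E. Engelhardt, and A.~Ramdas.
Besag--Clifford e-values for unnormalized testing. arXiv:2603.15845, 2026.

\bibitem[Donsker and Varadhan(1975)]{donsker1975}
M.~D. Donsker and S.~R.~S. Varadhan.
Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Communications on Pure and Applied Mathematics}, 28:1--47, 1975.

\bibitem[Foster et~al.(2024)]{foster2024}
D.~J. Foster, Y.~Han, J.~Qian, and A.~Rakhlin.
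Online estimation via offline estimation: an information-theoretic framework. In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem[Harrison(2012)]{harrison2012}
M.~T. Harrison.
Conservative hypothesis tests and confidence intervals using importance sampling. \emph{Biometrika}, 99:57--69, 2012.

\bibitem[Howes(2023)]{howes}
M.~Howes.
Markov chain Monte Carlo significance tests. arXiv:2310.04924, 2023.

\bibitem[Jayram(2009)]{jayram2009}
T.~S. Jayram.
Hellinger strikes back: a note on the multi-party information complexity of AND. In \emph{APPROX--RANDOM}, 2009.

\bibitem[Kakutani(1941)]{kakutani1941}
S.~Kakutani.
A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal}, 8:457--459, 1941.

\bibitem[Kipnis and Varadhan(1986)]{kipnis1986}
C.~Kipnis and S.~R.~S. Varadhan.
Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Communications in Mathematical Physics}, 104:1--19, 1986.

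\bibitem[Lehmann and Stein(1949)]{lehmann1949}
E.~L. Lehmann and C.~Stein.
On the theory of some non-parametric hypotheses. \emph{Annals of Mathematical Statistics}, 20:28--45, 1949.

\bibitem[Linnik(1968)]{linnik1968}
Yu.~V. Linnik.
\emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society, 1968.

\bibitem[Liu et~al.(2024)]{liu2024}
K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, and D.~X. Wu.
Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849, 2024.

\bibitem[Nisan and Szegedy(1994)]{nisan1994}
N.~Nisan and M.~Szegedy.
On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4:301--313, 1994.

\bibitem[Tibshirani et~al.(2019)]{tibshirani2019}
R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es, and A.~Ramdas.
Conformal prediction under covariate shift. In \emph{Advances in Neural Information Processing Systems}, 2019.

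\bibitem[Tibshirani et~al.(2026)]{tibshirani2026}
R.~J. Tibshirani, R.~F. Barber, and A.~Ramdas.
Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310, 2026.

\bibitem[Torrie and Valleau(1977)]{torrie1977}
G.~M. Torrie and J.~P. Valleau.
Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. \emph{Journal of Computational Physics}, 23:187--199, 1977.

\end{thebibliography}

\appendix

\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:hellinger}}\label{app:hellinger}

By symmetry, it suffices to work under $\pi'$, with $X=x$ fixed. Let
\[R_k=\sqrt{\frac{\pi''(X_k\mid Z_k)}{\pi'(X_k\mid Z_k)}},\qquad\Lambda_k=\prod_{i\leq k}R_i,\qquad\Lambda_0=1.\]
Given the seed and the first $k-1$ calls, $R_k$ has mean $1-\eta(Z_k)$ and second moment at most $1$. So for $0\leq t\leq1$, the conditional mean of $(1-tR_k)^2$ is at most $(1-t)^2+2\eta(Z_k)$. Take $t=\min\{\Lambda_{k-1},1\}$, and note that $(1-\Lambda_k)_+^2\leq(1-tR_k)^2$. By induction,
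\[\E\big[(1-\Lambda_N)_+^2\big]\leq2\,\E\Big[\sum_{k=1}^N\eta(Z_k)\Big].\]
The total variation distance between the laws of the seed and the outcomes under the two kernels is $\E[(1-\Lambda_N^2)_+]\leq2\,\E[(1-\Lambda_N)_+]$. This distance bounds $|\phi_{\pi'}(x)-\phi_{\pi''}(x)|$, and Cauchy--Schwarz completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:smoothing}}\label{app:smoothing}

Write $n=m+1$. By~\eqref{eqn:joint}, under $\P_0$ the path is a stationary chain, and $I$ is uniform and independent of it. Let $Y=\frac1n\sum_{i=0}^m(u-\pi u)(\omega_i)$. Then
\[\cE(u)=\E_0\big[J(\omega)\cdot(u-\pi u)(X)\big]=\E_0[J(\omega)Y].\]
For $t\in[-1,1]$,
\[(1-t)^2\sum_{i,j=0}^mt^{|i-j|}=n(1-t^2)-2t(1-t^n)\leq2n(1-t).\]
The inequality is equivalent to $-2t(1-t^n)\leq n(1-t)^2$. This is clear for $t\geq0$, and for $t<0$ the left side is at most $4|t|\leq(1-t)^2$. Expanding $u$ in an orthonormal eigenbasis of $\pi$ in $L^2(Q_0)$, we get $\E_0[Y^2]\leq2\cE(u)/n$. By Cauchy--Schwarz, $\cE(u)^2\leq\E_0[J(\omega)^2]\cdot2\cE(u)/n$, as required. \qed

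\subsection{Proof of Proposition~\ref{prop:parallel}}\label{app:parallel}

Since $f(x)\One{f(y)\geq f(x)}\leq\sqrt{f(x)f(y)}$, we have $\E_1[p_m]\leq A_s+\frac1{m+1}$. Markov's inequality gives the first claim.

For the second, define the nonnegative function $v=\frac12(\pi^s+\pi^{s+1})\sqrt f$, and let
\[\bar A=\E_0[v\sqrt f]=\frac{A_s+A_{s+1}}2\geq\frac{A_s}2.\]
As $s$ is even, every $t\in[-1,1]$ satisfies
\[0\leq\frac{t^s(1+t)}2\leq1,\qquad(1-t)\Big(\frac{t^s(1+t)}2\Big)^2\leq\frac{t^{2s}(1-t^2)}2\leq\frac1{2es}.\]
By the spectral theorem, $\E_0[v^2]\leq\bar A$ and $\cE(v)\leq1/(2es)$. Lemma~\ref{lem:fixed}, with $a=g=v^2$, gives $\E_0[v^2\phi_\pi]\leq\alpha\bar A+2\sqrt{N\bar A/s}$. By Cauchy--Schwarz,
\[\bar A=\E_0\big[v\sqrt f\,(1-\phi_\pi)\big]+\E_0\big[v\sqrt f\,\phi_\pi\big]\leq\sqrt{\beta(\phi)\bar A}+\Big(\alpha\bar A+2\sqrt{N\bar A/s}\Big)^{1/2}.\]
Suppose that $\bar A\geq(16N/s)^{1/3}$. Dividing by $\sqrt{\bar A}$ and squaring gives
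\[\bar A\leq2\big(\alpha+\beta(\phi)\big)+4\sqrt{\frac N{s\bar A}}\leq2\big(\alpha+\beta(\phi)\big)+\Big(\frac{16N}s\Big)^{1/3}.\]
The final bound holds trivially in the other case too. The claim follows from $A_s\leq2\bar A$. \qed

\end{document}
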